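\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage[margin=2cm]{geometry}

\title{Quantized Compressive K-Means without Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\im}{\mathrm{i}\mkern1mu}
\newcommand{\vw}{\bm{\omega}}
\newcommand{\vx}{\bm{x}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\maketitle

\begin{abstract}
Quantized Compressive K-Means (QCKM), due to Schellekens and Jacques, clusters a dataset from a \emph{sketch} made of averaged 1-bit measurements. It rests on a result about dithered periodic nonlinearities: the cost of fitting such a sketch with sinusoidal features concentrates around the squared Maximum Mean Discrepancy, plus an offset that does not depend on the fitted model. The known proof expands the nonlinearity in its Fourier series and applies Parseval's identity.

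This note proves the same bound, with the same constants, from the definition of a single Fourier coefficient. One change of variable and one completed square give the mean of the cost, and Hoeffding's inequality concludes as before. No infinite series appears, and the higher harmonics play no part.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a dataset $X=\{\vx_i\in\Rbb^n\}_{i=1}^N$ is too large to be read repeatedly, \textit{compressive learning}~\cite{GBKT} summarizes it once by $m$ averaged random features, called its \textit{sketch}, and fits a model to that summary. Compressive K-Means (\texttt{CKM})~\cite{CKM} uses the features $\exp(-\im\vw_j^T\vx)$, with random frequencies $\vw_j$, and fits a mixture of $K$ Diracs whose locations are the centroids. To make acquisition cheaper, Schellekens and Jacques~\cite{QCKM} sketch the data with $f(\vw_j^T\vx+\xi_j)$ instead, where $f$ is a periodic \textit{signature function} and $\xi_j$ is a random phase, or \textit{dither}. The model is sketched with the first harmonic of $f$ only. Their \texttt{QCKM} method is the case where $f$ is a square wave.

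The main result of that paper~\cite[Prop.~1]{QCKM} explains why the two different sketches can be compared. With high probability, their normalized squared distance is close to the squared Maximum Mean Discrepancy (MMD) between data and model, plus a constant. The proof evaluates the mean of this distance one harmonic at a time.

Our starting point is that \emph{the higher harmonics only serve to evaluate the constant, and the statement does not ask for its value}. The energy of the data sketch does not depend on the model, so it can be left uncomputed. The other terms involve $f$ only through its integral against a sinusoid, which is the definition of its first Fourier coefficient.

\paragraph{Outline:}
Sec.~\ref{sec:background} fixes the notation and states Hoeffding's inequality. Sec.~\ref{sec:main} states and proves the result (Prop.~\ref{prop:main}), then compares the argument with the original one. Sec.~\ref{sec:quantized} specializes it to 1-bit measurements, and Sec.~\ref{sec:conclusion} concludes.

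\paragraph{Related work:}
Dithered cosine features were introduced by Rahimi and Recht~\cite{RR}, and general periodic features were analyzed through their Fourier series by Boufounos, Rane and Mansour~\cite{BRM}. The closest work is~\cite{QCKM} itself, whose proof is the simplest earlier one we know. We take from it the statement, the insight that the dither isolates the first harmonic, and the concentration step. Its authors later computed the mean product of two arbitrary periodic features by a double Fourier expansion~\cite[Prop.~3]{Waves}; the cross term in our proof can also be read from that formula. Under further hypotheses, they obtained uniform kernel approximations~\cite{Waves} and excess risk bounds~\cite{ACL}; see~\cite[Sec.~6.2]{Survey} for an overview.

Both of our ingredients are classical. The change of variable is the shift rule for a Fourier coefficient, and completing the square is the textbook route to Bessel's inequality. For Gaussian inputs, the principle that correlation or least squares sees a nonlinearity through one coefficient is found in Bussgang~\cite{Bussgang} and in Plan and Vershynin~\cite{PV}; the analogy with the latter is already drawn in~\cite{ACL}. Our contribution is only to show that these two steps can replace all the harmonic analysis in~\cite{QCKM}.

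\section{Background: dithered periodic sketches}
\label{sec:background}

Let $\cP$ (the data), $\cQ$ (the model) and $\Lambda$ (the frequency law) be Borel probability measures on $\Rbb^n$. They need not have densities, so $\cP$ can be the empirical distribution of $X$ and $\cQ$ a mixture of Diracs. With the characteristic function $\phi_{\cP}(\vw):=\E_{\vx\sim\cP}\,e^{\im\vw^T\vx}$, the squared MMD~\cite{MMD} is
\begin{equation}
\label{eq:mmd}
\gamma_\Lambda^2(\cP,\cQ):=\E_{\vw\sim\Lambda}\,|\phi_{\cP}(\vw)-\phi_{\cQ}(\vw)|^2.
\end{equation}
The signature is any $2\pi$-periodic Borel function $f:\Rbb\to[-1,1]$ whose first Fourier coefficient $F_1$ is nonzero.\footnote{In~\cite{QCKM}, $f$ is also assumed centered. We do not need this.} This coefficient and the \textit{first harmonic} of $f$ are
\begin{equation}
\label{eq:F1}
F_1:=\frac1{2\pi}\int_0^{2\pi}f(t)\,e^{-\im t}\,\mathrm{d}t,
\qquad
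f_1(t):=F_1e^{\im t}+F_1^*e^{-\im t},
\end{equation}
where $^*$ denotes complex conjugation. Draw $\vw_1,\dots,\vw_m\sim\Lambda$ and $\xi_1,\dots,\xi_m\sim\mathcal U([0,2\pi])$, all independent. For $g\in\{f,f_1\}$, this same draw defines the \textit{sketch operator}
\begin{equation}
\label{eq:sketch}
\cA_g(\cP):=\big(\E_{\vx\sim\cP}\,g(\vw_j^T\vx+\xi_j)\big)_{j=1}^m\in\Rbb^m .
\end{equation}

\paragraph{Tools:}
All integrands below are bounded, so expectations can be taken in any order. The only other result we use is Hoeffding's inequality~\cite[Thm.~2]{Hoeffding}: if $Z_1,\dots,Z_m$ are i.i.d.\ in $[0,B]$ with mean $\mu$, then for every $\epsilon>0$,\footnote{The inequality is usually printed with $\leq$. Its usual proof gives the strict form: for $S=\pm\sum_j(Z_j-\mu)$ and $s=4\epsilon/B^2$, the indicator of $\{S>m\epsilon\}$ is everywhere strictly below $e^{s(S-m\epsilon)}$, and $\E\,e^{sS}\leq e^{ms^2B^2/8}$ by Hoeffding's lemma~\cite{Hoeffding}.}
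\begin{equation}
\label{eq:hoeffding}
\textstyle\mathbb P\big[\,\big|\frac1m\sum_{j=1}^m Z_j-\mu\big|>\epsilon\,\big]<2e^{-2m\epsilon^2/B^2}.
\end{equation}

\section{Sketch matching with one Fourier coefficient}
\label{sec:main}

We ask: \emph{how much must be known about $\cA_f(\cP)$ to see how its mean squared distance to $\cA_{f_1}(\cQ)$ varies with $\cQ$?} As a function of its dither, each entry of the model sketch is a pure sinusoid. One number per entry is therefore enough, namely the correlation of the data sketch with $e^{-\im\xi}$. This gives the following proof.

\begin{proposition}[Schellekens and Jacques~\cite{QCKM}]
\label{prop:main}
There is a constant $c_{\cP}\geq0$, determined by $\cP$, $f$ and $\Lambda$ alone, such that for each $\cQ$, $m\geq1$ and $\epsilon>0$, the bound
\begin{equation}
\label{eq:main}
\Big|\,\frac{\|\cA_f(\cP)-\cA_{f_1}(\cQ)\|^2}{2m|F_1|^2}-\gamma^2_\Lambda(\cP,\cQ)-c_{\cP}\,\Big|\leq\epsilon
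\end{equation}
holds with probability greater than $1-2e^{-C_fm\epsilon^2}$, where $C_f=8|F_1|^4(1+2|F_1|)^{-4}$.
\end{proposition}

\begin{proof}
Consider one coordinate, with frequency $\vw$ and dither $\xi$, and set $a:=F_1\phi_{\cP}(\vw)$ and $b:=F_1\phi_{\cQ}(\vw)$. The entries of the two sketches are the real numbers
\[
u:=\E_{\vx\sim\cP}\,f(\vw^T\vx+\xi)
\qquad\text{and}\qquad
v:=b\,e^{\im\xi}+b^*e^{-\im\xi}.
\]
For fixed $\vw$ and $\vx$, the phase $t=\vw^T\vx+\xi$ is uniform modulo $2\pi$. By the definition of $F_1$,
\begin{equation}
\label{eq:shift}
\E_\xi\big[u\,e^{-\im\xi}\big]
=\E_{\vx\sim\cP}\big[e^{\im\vw^T\vx}\;\E_\xi f(t)e^{-\im t}\big]=a .
\end{equation}
Hence $\E_\xi\,uv=2\Re(ab^*)$. Also $\E_\xi\,v^2=2|b|^2$, because $\E_\xi\,e^{\pm2\im\xi}=0$. Completing the square,
\begin{equation}
\label{eq:square}
\E_\xi(u-v)^2=\E_\xi\,u^2-4\Re(ab^*)+2|b|^2
=2|a-b|^2+\big[\E_\xi\,u^2-2|a|^2\big].
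\end{equation}
The bracket does not involve $\cQ$, and taking $\cQ=\cP$ shows that it is nonnegative. Define $2|F_1|^2c_{\cP}$ as its mean over $\vw$. Then $Z:=(u-v)^2/(2|F_1|^2)$ has mean $\gamma_\Lambda^2(\cP,\cQ)+c_{\cP}$.

Since $|u|\leq1$ and $|v|\leq2|F_1|$, we have $0\leq Z\leq B:=(1+2|F_1|)^2/(2|F_1|^2)$. The fraction in~\eqref{eq:main} is the average of $m$ independent copies of $Z$, and $2/B^2=C_f$, so~\eqref{eq:hoeffding} concludes.
\end{proof}

\paragraph{Comparison with the original proof:}
To find the mean of $Z$, the proof in~\cite{QCKM} \textit{i)} represents $f$ by its Fourier series, \textit{ii)} moves $\E_{\vx\sim\cP}$ inside the series, \textit{iii)} applies Parseval's identity in $\xi$, and \textit{iv)} separates the harmonics $\pm1$ from an infinite remainder, which it checks is finite. That computation is brief on the page, but step \textit{i)} relies on the completeness of the trigonometric system. Step \textit{ii)} needs a limiting argument in $L^2$, since the series of a discontinuous $f$ converges neither absolutely nor uniformly. The identities~\eqref{eq:shift} and~\eqref{eq:square} replace all four steps, and they raise no question of convergence. The concentration step is unchanged.

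\paragraph{The sign of the constant:}
Here and in~\cite{QCKM}, $c_{\cP}$ is the same number, $\E Z-\gamma_\Lambda^2(\cP,\cQ)$. There it is written as
\begin{equation}
\label{eq:series}
\sum_{|k|\geq2}\frac{|F_k|^2}{2|F_1|^2}\,\E_{\vw}|\phi_{\cP}(k\vw)|^2,
\qquad\text{with}\quad F_k:=\frac1{2\pi}\int_0^{2\pi}f(t)\,e^{-\im kt}\,\mathrm dt,
\end{equation}
and announced as $c_{\cP}>0$. In general this must be read as $c_{\cP}\geq0$. Indeed, for $f=\cos$ and $\cQ=\cP$ the two sketches coincide, and~\eqref{eq:main} forces $c_{\cP}=0$.

Strict positivity, whenever it is true, also follows without summing a series. Take $\cQ=\cP$, so that $2|F_1|^2c_{\cP}=\E(u-v)^2$, and fix one integer $k$ with $|k|\geq2$. Then $\E_\xi[v\,e^{-\im k\xi}]=0$, while the substitution in~\eqref{eq:shift} gives $\E_\xi[u\,e^{-\im k\xi}]=F_k\phi_{\cP}(k\vw)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:positive}
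2|F_1|^2c_{\cP}\;\geq\;\E_{\vw}\big|\E_\xi\big[(u-v)e^{-\im k\xi}\big]\big|^2
=|F_k|^2\,\E_{\vw}|\phi_{\cP}(k\vw)|^2 .
\end{equation}
Thus $c_{\cP}>0$ as soon as one term of~\eqref{eq:series} is nonzero.

\section{Application to 1-bit sketches (QCKM)}
\label{sec:quantized}

The signature of \texttt{QCKM} is the square wave $q(t)=\sign(\cos t)$. Direct integration gives $F_1=2/\pi$, so that $q_1(t)=\frac4\pi\cos t$. Prop.~\ref{prop:main} then says that
\begin{equation}
\label{eq:qckm}
\Big|\,\frac{\pi^2}{8m}\,\|\cA_q(\cP)-\cA_{q_1}(\cQ)\|^2-\gamma_\Lambda^2(\cP,\cQ)-c_{\cP}\,\Big|\leq\epsilon
\end{equation}
with probability greater than $1-2e^{-C_qm\epsilon^2}$, where $C_q=128/(\pi+4)^4$. When $\cP$ is the empirical distribution of $X$ and $\cQ=\sum_{k=1}^K\alpha_k\delta_{\bm c_k}$, the squared norm in~\eqref{eq:qckm} is the \texttt{QCKM} cost of the centroids $\bm c_k$ with weights $\alpha_k$.

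Since $F_3=-2/(3\pi)$, inequality~\eqref{eq:positive} gives $c_{\cP}\geq\frac1{18}\E_{\vw}|\phi_{\cP}(3\vw)|^2$. The function $\phi_{\cP}$ is continuous and equals $1$ at the origin. The offset is therefore strictly positive for every $\cP$ if the origin lies in the support of $\Lambda$, as it does for Gaussian frequencies.

\section{Conclusion}
\label{sec:conclusion}

The guarantee of Schellekens and Jacques for periodic sketches follows from \textit{i)} shifting the dither in the integral that defines $F_1$, \textit{ii)} completing a square, and \textit{iii)} Hoeffding's inequality. The offset and the exponent are those of~\cite{QCKM}, and $f$ needs no regularity beyond measurability. Like the original, Prop.~\ref{prop:main} concerns distributions fixed before the sketch is drawn. For guarantees on a minimizer of the sketch matching cost, we refer to~\cite{ACL}.

\end{document}
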